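# A DC-type Algorithm with Fixed-Length Inner Loops for Convexity-Preserving Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DC (Difference-of-Convex) algorithm of Zhang and Yamada for convexity-preserving regularization solves two convex subproblems exactly in each iteration. Its limit points are known to be global minimizers when the solution set is nonempty and bounded. We show that, under the same overall-convexity and solvability conditions, neither exactness nor boundedness is needed. If the smooth terms have Lipschitz gradients, each subproblem can be replaced by any fixed number of warm-started forward-backward steps with standard step sizes, provided that the iterates of the second inner loop are averaged. The whole sequence then converges to a global minimizer. The convergence is linear for piecewise linear-quadratic models under strict step-size bounds. The averaging cannot simply be omitted: whenever the second loop has at least two steps, we construct a model on which the unaveraged method stays on a circle around the unique minimizer. For one step per loop and a quadratic smoothing function, we determine the exact region of step sizes that guarantees convergence.**

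***Index Terms*—sparse recovery, convexity-preserving models, DC programming, nested algorithms, warm start**

## I. Introduction

Many methods for sparse recovery minimize a cost function of the form

$$J(x):=\tfrac12\|y-Ax\|^2+\lambda\Psi(x). \tag{1}$$

A nonconvex regularizer $\Psi$ can reduce the bias of the $l_1$-norm, and a convexity-preserving one does so while keeping $J$ convex. Examples are the GMC penalty [2] and its extensions LiGME [3] and SSR [4]. Zhang and Yamada [1] unified them as

$$\Psi(x):=\psi_1(x)-\inf_{v\in\mathbb R^p}\{\psi_2(v)+\phi(Dx-v)\}, \tag{2}$$

with convex $\psi_1,\psi_2$ and a twice continuously differentiable convex $\phi$. Their DC algorithm solves the problem in (2) at $x_k$, linearizes the subtrahend there, and minimizes the resulting majorant of $J$. Their main theorem [1, Thm. 1] assumes that

$$A^TA\succeq\lambda D^T\nabla^2\phi(z)D\quad\text{for all }z\in\mathbb R^p, \tag{3}$$

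that the infimum in (2) is attained, and that $\arg\min J$ is nonempty and bounded. It concludes that every limit point of $(x_k)$ minimizes $J$. The journal version [5] treats more general data fidelity terms and constraints.

Both subproblems are of lasso type even for GMC, so in practice they are solved inexactly. A variant with one forward-backward splitting (FBS) step per subproblem is discussed in [1, Sec. III-C], without a convergence proof for the step sizes suggested there. The inexact DC algorithm of [6] tests the accuracy of its inner loop and guarantees that cluster points are critical. On the other hand, the splitting algorithms of [2], [3], [7] have no inner loop and converge as whole sequences, but they are different iterations designed for quadratic $\phi$.

In this paper, we prove convergence of the DC algorithm when its two subproblems receive only $M$ and $N$ FBS steps, respectively, and the second loop is averaged. The numbers $M,N\in\{1,2,\dots\}\cup\{\infty\}$ are fixed but arbitrary, and $\infty$ stands for exact solution. A finite loop requires the corresponding proximal operator and a Lipschitz gradient. There is no accuracy test and no summability assumption.

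- Theorem 1 shows that $J(x_k)\to\min J$ for standard step sizes, and that $(x_k)$ converges to a global minimizer if $N<\infty$. The solution set may be unbounded, equality is allowed in (3), and the data fidelity need not be quadratic. The case $M=N=\infty$ contains [1, Thm. 1].
- Theorem 2 gives the exact step-size region for $M=N=1$ and quadratic $\phi$.
- Theorem 3 shows that, for all finite $M\ge1$ and $N\ge2$, the method can fail without averaging.

Warm starting combined with inner averaging is due to earlier work on other algorithms, namely Lan's gradient sliding [8] and the nested primal-dual method of Chen and Loris [9]. Here two coupled subproblems are truncated, and neither needs to be strongly convex. The main new ingredient is the energy inequality in Proposition 4. For the exact case $M=N=\infty$, the Bregman view of DC algorithms [10] also gives convergence of the values, so our contribution concerns the other cases.

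### *Notation*

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Gamma_0(\mathbb R^n)$ for the proper lower semicontinuous convex functions, and $\mathrm{Prox}_\psi$ for the proximal operator. The Bregman distance of a differentiable $f$ is

$$\Delta_f(x',x):=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle.$$

If $f$ is convex with $(1/\rho)$-Lipschitz gradient, then so is $\|\cdot\|^2/(2\rho)-f$, and [11, Thm. 2.1.5]

$$\tfrac\rho2\|\nabla f(x')-\nabla f(x)\|^2\le\Delta_f(x',x)\le\tfrac1{2\rho}\|x'-x\|^2. \tag{4}$$

## II. A Class of Convexity-Preserving Models

### *A. Abstract Formulation*

We absorb $\lambda$ into $\psi_1,\psi_2,\phi$ and minimize $J:=g-h$, where

$$g:=F+\psi_1,\qquad h(x):=\inf_vH(x,v),\qquad H(x,v):=\psi_2(v)+\phi(Dx-v).$$

Here $\psi_1\in\Gamma_0(\mathbb R^n)$, $\psi_2\in\Gamma_0(\mathbb R^p)$ and $D\in\mathbb R^{p\times n}$. The functions $F:\mathbb R^n\to\mathbb R$ and $\phi:\mathbb R^p\to\mathbb R$ are convex and differentiable. We call $(x_*,v_*)$ a *solution pair* if $x_*$ minimizes $J$ and $v_*$ minimizes $H(x_*,\cdot)$.

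### *B. Overall-Convexity Condition*

**Assumption 1.**

(a) There is a seminorm $\nu$ on $\mathbb R^n$ such that, for all $z\in\mathbb R^p$, $d\in\mathbb R^n$ and $x,x'\in\operatorname{dom}\psi_1$,

$$\Delta_\phi(z+Dd,z)\le\tfrac12\nu(d)^2,\qquad \tfrac12\nu(x'-x)^2\le\Delta_F(x',x).$$

(b) $H(x,\cdot)$ has a minimizer for every $x$.

(c) $J$ attains its minimum $J_*$.

The next proposition shows that (a) covers (3), as well as the Hessian condition of [5, Cor. 1] for $F$ smooth on $\mathbb R^n$. We do not claim to cover the more abstract condition of [5, Thm. 1].

**Proposition 1.** Let $F,\phi$ be twice continuously differentiable with $\nabla^2F(x)\succeq D^T\nabla^2\phi(z)D$ for all $x\in\operatorname{dom}\psi_1$ and $z\in\mathbb R^p$. Then Assumption 1(a) holds.

*Proof.* The function $\nu(d):=\sup_z\langle\nabla^2\phi(z)Dd,Dd\rangle^{1/2}$ is finite and is a supremum of seminorms. Both inequalities follow from Taylor's formula. □

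Under (a), $g-H(\cdot,v)$ is convex for each $v\in\operatorname{dom}\psi_2$, and hence so is their supremum $J$. Moreover,

$$H(x+d,v)\le H(x,v)+\langle D^T\nabla\phi(Dx-v),d\rangle+\tfrac12\nu(d)^2. \tag{5}$$

The following optimality condition is essentially that of [1].

**Proposition 2.** Under Assumption 1, let $v$ minimize $H(x,\cdot)$ and put $u:=D^T\nabla\phi(Dx-v)$. Then $\partial h(x)=\{u\}$. The point $x$ minimizes $J$ if and only if $u\in\partial g(x)$, and in that case

$$g(x')\ge g(x)+\langle u,x'-x\rangle+\tfrac12\nu(x'-x)^2\quad\text{for all }x'. \tag{6}$$

*Proof.* The function $h$ is finite and convex, so it is continuous and has a subgradient at $x$. Since the differentiable function $H(\cdot,v)\ge h$ touches $h$ at $x$, that subgradient equals $u$.

If $x$ minimizes $J$, then $g(x')-g(x)\ge h(x')-h(x)\ge\langle u,x'-x\rangle$. Conversely, $u\in\partial g(x)$ gives $u-\nabla F(x)\in\partial\psi_1(x)$, so (a) yields (6). Together with (5), this gives $J(x')\ge g(x')-H(x',v)\ge J(x)$. □

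## III. A DC-type Algorithm with Fixed-Length Inner Loops

### *A. Derivation of the Proposed Algorithm*

Algorithm 1 starts each inner loop where the previous one stopped. The second loop has two outputs: its last iterate $\xi_{k+1}$ is the next warm start, and its average $x_{k+1}$ is the next linearization point.

---

**Algorithm 1:** DC Algorithm with Loop Lengths $M,N$

**Initialization:** $x_0,\xi_0\in\mathbb R^n$, $v_{-1}\in\mathbb R^p$, step sizes $\sigma,\tau>0$. For $k=0,1,\dots$:

**Step 1:** set $v_{k,0}=v_{k-1}$, compute

$$v_{k,i}=\mathrm{Prox}_{\sigma\psi_2}\big(v_{k,i-1}+\sigma\nabla\phi(Dx_k-v_{k,i-1})\big),\quad i=1,\dots,M,$$

and set $v_k=v_{k,M}$. If $M=\infty$, take instead any minimizer $v_k$ of $H(x_k,\cdot)$. Put $u_k=D^T\nabla\phi(Dx_k-v_k)$.

**Step 2:** set $\xi_{k,0}=\xi_k$, compute

$$\xi_{k,j}=\mathrm{Prox}_{\tau\psi_1}\big(\xi_{k,j-1}-\tau(\nabla F(\xi_{k,j-1})-u_k)\big),\quad j=1,\dots,N,$$

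and set $\xi_{k+1}=\xi_{k,N}$ and $x_{k+1}=\frac1N\sum_{j=1}^N\xi_{k,j}$. If $N=\infty$, take instead any minimizer $x_{k+1}$ of $g-\langle u_k,\cdot\rangle$.

---

**Assumption 2.** If $M<\infty$, then $\nabla\phi$ is $\beta$-Lipschitz and $\sigma\beta\le1$. If $N<\infty$, then $\nabla F$ is $L$-Lipschitz and $\tau L\le1$. If $N=\infty$, the minimizers in Step 2 exist.

We first recall the standard estimates for one FBS step.

**Lemma 1.** Let $f$ be convex with $(1/\rho)$-Lipschitz gradient and let $\psi\in\Gamma_0$. Put $m:=f+\psi$, $\kappa:=\|\cdot\|^2/(2\rho)-f$ and $w^+:=\mathrm{Prox}_{\rho\psi}(w-\rho\nabla f(w))$. Then $\varepsilon:=\nabla\kappa(w)-\nabla\kappa(w^+)\in\partial m(w^+)$, and for every $z$,

$$m(w^+)+\Delta_\kappa(w^+,w)+\Delta_f(z,w^+)\le m(z)+\Delta_\kappa(z,w)-\Delta_\kappa(z,w^+), \tag{7}$$

$$m(w^+)+\Delta_\kappa(w^+,w)\le m(z)+\tfrac1{2\rho}\big(\|z-w\|^2-\|z-w^+\|^2\big). \tag{8}$$

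*Proof.* The definition of $w^+$ means $\varepsilon-\nabla f(w^+)\in\partial\psi(w^+)$. Thus $m(z)\ge m(w^+)+\langle\varepsilon,z-w^+\rangle+\Delta_f(z,w^+)$. The identity

$$\langle\varepsilon,z-w^+\rangle=\Delta_\kappa(z,w^+)+\Delta_\kappa(w^+,w)-\Delta_\kappa(z,w)$$

gives (7). Then (8) follows from $\Delta_f(z,\cdot)+\Delta_\kappa(z,\cdot)=\|z-\cdot\|^2/(2\rho)$ and $\Delta_f(z,w)\ge0$. □

For $M<\infty$, let $\kappa_k:=\|\cdot\|^2/(2\sigma)-\phi(Dx_k-\cdot)$ and define

$$T_k(v):=\frac{\|v_{k-1}-v\|^2}{2\sigma M},\qquad s_k:=\frac1M\sum_{i=1}^M\Delta_{\kappa_k}(v_{k,i},v_{k,i-1}).$$

For $N<\infty$, let $\kappa:=\|\cdot\|^2/(2\tau)-F$ and define

$$S_k(x):=\frac{\Delta_\kappa(x,\xi_k)}N,\qquad b_{k+1}(x):=\frac1N\sum_{j=1}^N\Delta_F(x,\xi_{k,j}),$$

$$r_k:=\frac1N\sum_{j=1}^N\big[\Delta_\kappa(\xi_{k,j},\xi_{k,j-1})+\Delta_F(\xi_{k,j},x_{k+1})\big].$$

For $M=\infty$, put $T_k=s_k=0$. For $N=\infty$, put $S_k=r_k=0$ and $b_{k+1}(x)=\Delta_F(x,x_{k+1})$. All these quantities are nonnegative under Assumption 2.

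**Proposition 3.** Under Assumptions 1 and 2, for all $v\in\mathbb R^p$ and $x\in\operatorname{dom}\psi_1$,

$$H(x_k,v_k)+s_k\le H(x_k,v)+T_k(v)-T_{k+1}(v), \tag{9}$$

$$g(x_{k+1})-g(x)-\langle u_k,x_{k+1}-x\rangle+b_{k+1}(x)+r_k\le S_k(x)-S_{k+1}(x), \tag{10}$$

and $b_{k+1}(x)\ge\frac12\nu(x_{k+1}-x)^2$.

*Proof.* For exact solutions, (9) and (10) follow from the optimality conditions.

For $M<\infty$, (8) with $z=w$ shows that $H(x_k,v_{k,i})$ is nonincreasing in $i$. Averaging (8) with $z=v$ over the inner steps therefore gives (9).

For $N<\infty$, average (7) with $f=F-\langle u_k,\cdot\rangle$ and $z=x$. Then (10) follows from

$$\frac1N\sum_jg(\xi_{k,j})\ge g(x_{k+1})+\frac1N\sum_j\Delta_F(\xi_{k,j},x_{k+1}),$$

which is Jensen's inequality for $\psi_1$. The last claim follows from Assumption 1(a) and the convexity of $\nu^2$. □

### *B. Convergence Properties*

Fix a solution pair $(x_*,v_*)$. Put $u_*:=D^T\nabla\phi(Dx_*-v_*)$ and $\ell(x):=h(x_*)+\langle u_*,x-x_*\rangle$. By Proposition 2, $H(x,v)\ge h(x)\ge\ell(x)$ for all $x,v$. Abbreviate $S_k=S_k(x_*)$, $T_k=T_k(v_*)$, $b_k=b_k(x_*)$, and define

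$$a_k:=\tfrac12\nu(x_k-x_*)^2,\qquad E_k:=a_k+S_k+T_k,$$

$$G_k:=g(x_k)-g(x_*)-\langle u_*,x_k-x_*\rangle,\qquad H_k:=H(x_k,v_k)-\ell(x_k).$$

**Proposition 4.** Under Assumptions 1 and 2, for every $k\ge0$,

$$a_k-H_k+T_k-T_{k+1}\ge s_k, \tag{11}$$

$$H_k-G_{k+1}+S_k-S_{k+1}\ge r_k+(b_{k+1}-a_{k+1})\ge r_k, \tag{12}$$

$$G_{k+1}-a_{k+1}\ge0. \tag{13}$$

The three left-hand sides sum to $E_k-E_{k+1}$. Hence $E_{k+1}+s_k+r_k\le E_k$, and each left-hand side tends to zero. If $N<\infty$, then also

$$\|\xi_{k+1}-x_*\|^2\le2\tau NE_k. \tag{14}$$

*Proof.* By (5), $H(x_k,v_*)\le\ell(x_k)+a_k$. Thus (9) with $v=v_*$ gives (11). Inequality (13) is (6).

For (12), we use $\ell\le H(\cdot,v_k)$ at the shifted point $x_k+x_*-x_{k+1}$. By (5),

$$\ell(x_k)+\langle u_*,x_*-x_{k+1}\rangle\le H(x_k,v_k)+\langle u_k,x_*-x_{k+1}\rangle+a_{k+1}.$$

That is, however inaccurate $v_k$ is,

$$\langle u_k-u_*,x_{k+1}-x_*\rangle\le H_k+a_{k+1}.$$

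On the other hand, (10) with $x=x_*$ reads

$$G_{k+1}+b_{k+1}+r_k\le\langle u_k-u_*,x_{k+1}-x_*\rangle+S_k-S_{k+1}.$$

These two inequalities and $b_{k+1}\ge a_{k+1}$ prove (12).

The sequence $(E_k)$ is therefore nonincreasing and nonnegative, so $E_k-E_{k+1}\to0$. Finally, $b_{k+1}-a_{k+1}\le E_k-E_{k+1}$ gives

$$\tfrac1{2\tau}\|\xi_{k+1}-x_*\|^2=\Delta_\kappa(x_*,\xi_{k+1})+\Delta_F(x_*,\xi_{k+1})\le N(S_{k+1}+b_{k+1})\le NE_k.\qquad\square$$

**Theorem 1.** Let $M,N\in\{1,2,\dots\}\cup\{\infty\}$, and let Assumptions 1 and 2 hold. For every initialization of Algorithm 1:

(i) $J(x_k)\to J_*$. In particular, every limit point of $(x_k)$ is a global minimizer.

(ii) If $N<\infty$, then $(x_k)$ and $(\xi_k)$ converge to one global minimizer $\bar x$. If also $M<\infty$, then $v_k\to\bar v$, where $(\bar x,\bar v)$ is a solution pair.

*Proof.* By Proposition 4, $s_k\to0$, $r_k\to0$, and $a_k,T_k\le E_0$.

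*1) The error $e_k:=H(x_k,v_k)-h(x_k)$ tends to zero.* Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\{d:\nu(d)=0\}$. Since $\nu\circ\Pi=\nu$ and $\nu$ is a norm on the range of $\Pi$, the sequence $(\Pi x_k)$ is bounded.

If $\nu(d)=0$ and $v\in\operatorname{dom}\psi_2$, then $t\mapsto H(x+td,v)$ is affine by Assumption 1(a). It majorizes $\ell(x+td)$, so its slope is $\langle u_*,d\rangle$. Consequently $H(x,\cdot)$ and $H(\Pi x,\cdot)$ differ by a constant, and

$$H(x,v)-h(x)=H(\Pi x,v)-h(\Pi x). \tag{15}$$

If $M=\infty$, then $e_k=0$. Otherwise $(v_k)$ is bounded because $T_k\le E_0$. Lemma 1 and (4) provide a subgradient $\varepsilon_k$ of $H(x_k,\cdot)$ at $v_k$ with $\|\varepsilon_k\|^2\le2Ms_k/\sigma\to0$. Every subsequence has a further subsequence along which $\Pi x_k$ converges, say to $x'$. Let $v'$ minimize $H(x',\cdot)$. Along that subsequence,

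$$0\le e_k\le H(\Pi x_k,v')-h(\Pi x_k)+\langle\varepsilon_k,v_k-v'\rangle\to0.$$

*2) If $N<\infty$, then $\xi_k-x_k\to0$.* By (4) and $r_k\to0$, for $1\le j\le N$,

$$\nabla\kappa(\xi_{k,j})-\nabla\kappa(\xi_{k,j-1})\to0,\qquad\nabla F(\xi_{k,j})-\nabla F(x_{k+1})\to0.$$

Since $\nabla\kappa+\nabla F=\mathrm{Id}/\tau$, we obtain $\xi_{k,j}-\xi_{k,j-1}\to0$ for $2\le j\le N$. This proves the claim. In particular, $S_k(x_k)\to0$, which is trivially true for $N=\infty$ as well.

*3) Approximate descent.* Let $k\ge1$ and $d_k:=x_{k+1}-x_k$. For every $t>0$, the convexity of $h$ and (5) give

$$h(x_{k+1})-h(x_k)\ge\frac{h(x_k)-h(x_k-td_k)}t\ge\langle u_k,d_k\rangle-\frac{e_k}t-\frac t2\nu(d_k)^2.$$

Take the supremum over $t$ and combine the result with (10) at $x=x_k$. Since $\nu(d_k)$ is bounded,

$$J(x_{k+1})+\tfrac12\nu(d_k)^2\le J(x_k)+\sqrt{2e_k}\,\nu(d_k)+S_k(x_k)=J(x_k)+o(1). \tag{16}$$

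*4) Proof of (i).* The left-hand sides of (11) and (13) tend to zero, so

$$J(x_k)-J_*=(G_k-a_k)+(a_k-H_k)+e_k=T_{k+1}-T_k+o(1).$$

Fix an integer $l\ge1$. By (16), as $k\to\infty$,

$$l\,\big(J(x_{k+l})-J_*\big)\le\sum_{i=k}^{k+l-1}\big(J(x_i)-J_*\big)+o(1)=T_{k+l}-T_k+o(1)\le E_0+o(1).$$

Thus $\limsup_k(J(x_k)-J_*)\le E_0/l$ for every $l$. Since $J$ is lower semicontinuous, (i) follows. Moreover, (16) now gives $\nu(d_k)\to0$.

*5) Proof of (ii).* By (14) and part 2, $(x_k)$ is bounded. Choose a subsequence along which $x_k\to\bar x$ and, if $M<\infty$, $v_{k-1}\to\bar v$. By (i), $\bar x$ minimizes $J$.

Since $\nu(d_{k-1})\to0$, we have $\Pi x_{k-1}\to\Pi\bar x$ along this subsequence. If $M<\infty$, then (15) and lower semicontinuity give $H(\bar x,\bar v)-h(\bar x)\le\lim e_{k-1}=0$. If $M=\infty$, let $\bar v$ be any minimizer of $H(\bar x,\cdot)$. In both cases $(\bar x,\bar v)$ is a solution pair.

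Apply Proposition 4 to this pair. Its energy $E_k$ is nonincreasing and tends to zero along the subsequence, so $E_k\to0$. Then $\xi_k\to\bar x$ by (14), and $x_k\to\bar x$ by part 2. If $M<\infty$, then $T_k\to0$ gives $v_k\to\bar v$. □

Statement (ii) is false for exact solutions. Take $A=(1,1)$, $y=2$, $\psi_1=\|\cdot\|_1$ and $\psi_2=\phi=0$. With $N=\infty$, Step 2 may alternate between the minimizers $(1,0)$ and $(0,1)$.

### *C. On the Efficiency of Algorithm 1*

For finite $M,N$, each outer iteration has a fixed cost. The following rates therefore account for all the inner work.

**Corollary 1.** In Theorem 1, let $M,N<\infty$.

(i) If $\psi_2$ is coercive and $\phi$ is bounded below, then $\hat x_k:=\frac1k\sum_{i=1}^kx_i$ satisfies $J(\hat x_k)-J_*=O(1/k)$.

(ii) If $F,\phi,\psi_1,\psi_2$ are piecewise linear-quadratic, as in the GMC model, and $\sigma\beta<1$, $\tau L<1$, then $\|x_k-\bar x\|=O(q^k)$ for some $q\in(0,1)$.

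*Proof.* (i) For $v\in\operatorname{dom}\psi_2$, (12) and (9) give

$$G_{i+1}\le H(x_i,v)-\ell(x_i)+S_i-S_{i+1}+T_i(v)-T_{i+1}(v).$$

Sum over $i=1,\dots,k$. Using $G_i+\ell(x_i)=g(x_i)-J_*$, $G_{k+1}\ge0$ and the convexity of $g-H(\cdot,v)$, we obtain

$$g(\hat x_k)-H(\hat x_k,v)-J_*\le\big(G_1+S_1+T_1(v)\big)/k.$$

Choose $v$ to minimize $H(\hat x_k,\cdot)$. Then $\psi_2(v)\le h(\hat x_k)-\inf\phi$, and $(\hat x_k)$ is bounded. Hence these $v$ are bounded in $k$.

(ii) We use an error bound argument in the manner of [12]. Write the iteration as $w_{k+1}=\Theta(w_k)$ with $w_k:=(x_k,\xi_k,v_{k-1})$. The gradients and proximal operators involved are continuous and piecewise affine [13, Prop. 12.30], and hence so is $\Theta$. By Theorem 1, $(w_k)$ converges to a fixed point, and every fixed point has the form $(x_*,x_*,v_*)$ for a solution pair.

Let $C$ denote constants independent of $k$. Polyhedral multifunctions are locally upper Lipschitz [14]. Applied to $(\mathrm{Id}-\Theta)^{-1}$ at $0$, this gives

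$$\operatorname{dist}(w_k,\operatorname{Fix}\Theta)\le C\|w_{k+1}-w_k\|\quad\text{for large }k.$$

Put $R_k:=s_k+r_k$. The functions $\kappa_k$ and $\kappa$ are now strongly convex, uniformly in $k$. Thus every inner increment of iteration $k$ has squared norm at most $CR_k$, and $\|w_{k+1}-w_k\|^2\le C(R_{k-1}+R_k)$.

Let $E_k^*$ be the infimum of $E_k$ over all solution pairs. Then $E_k^*\le C\operatorname{dist}(w_k,\operatorname{Fix}\Theta)^2$. Since $R_k$ does not depend on the pair, $E_{k+1}^*+R_k\le E_k^*$. Hence, for large $k$,

$$E_{k+1}^*\le E_k^*\le C(R_{k-1}+R_k)\le C(E_{k-1}^*-E_{k+1}^*).$$

So $E_k^*$ decays geometrically, and therefore so do $R_k$, $\|w_{k+1}-w_k\|$ and $\|x_k-\bar x\|$. □

For $M=N=1$, no averaging takes place, and Algorithm 1 is an alternating iteration of Arrow–Hurwicz type. Larger steps are then admissible when $\phi$ is quadratic.

**Theorem 2.** Let $M=N=1$, $\phi=\frac12\|B\cdot\|^2$ and $K:=BD\ne0$. Suppose that $f:=F-\frac12\|K\cdot\|^2$ is convex, that $\nabla F$ is $L$-Lipschitz, and that Assumption 1(b), (c) hold. Put $\beta:=\|B\|^2$, $\theta:=\|K\|^2/L\in(0,1]$, $\hat\sigma:=\sigma\beta$ and $\hat\tau:=\tau L$. If

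$$\hat\tau<2,\qquad\Big(\frac2{\hat\sigma}-1\Big)\Big(\frac2{\hat\tau}-1+\theta\Big)>\theta, \tag{17}$$

then $(x_k,v_k)$ converges to a solution pair. Conversely, for all $\theta\in(0,1]$ and $\hat\sigma,\hat\tau>0$ violating (17), there are such a model and an initialization for which $(x_k)$ does not converge.

*Proof.* Assumption 1(a) holds with $\nu=\|K\cdot\|$. For $k\ge1$ we have $\xi_k=x_k$, and the iteration reads

$$v_k=\mathrm{Prox}_{\sigma\psi_2}\big(v_{k-1}+\sigma B^T(Kx_k-Bv_{k-1})\big),$$

$$x_{k+1}=\mathrm{Prox}_{\tau\psi_1}\big(x_k-\tau(\nabla f(x_k)+K^TBv_k)\big).$$

By Proposition 2, its fixed points are exactly the solution pairs. Fix one, and put

$$d:=x_{k+1}-x_k,\quad e:=v_k-v_{k-1},\quad q_k:=B(v_k-v_*),\quad\chi:=\nabla f(x_k)-\nabla f(x_*).$$

Adding the monotonicity inequalities for $\partial\psi_1$ and $\partial\psi_2$ gives

$$\tfrac1\tau\langle d,x_{k+1}-x_*\rangle+\tfrac1\sigma\langle e,v_k-v_*\rangle+\langle\chi,x_{k+1}-x_*\rangle+\langle q_k,Kd\rangle+\langle q_{k-1},q_k\rangle\le0. \tag{18}$$

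Let $\Omega:=L\|d\|^2-\|Kd\|^2$. Since $\Delta_f(x\pm d/2,x)\le\Omega/8$ for all $x$,

$$0\le\Delta_f(x_k+d/2,x_*)\le\Delta_f(x_k,x_*)+\tfrac12\langle\chi,d\rangle+\Omega/8,$$

$$0\le\Delta_f(x_*-d/2,x_k)\le\Delta_f(x_*,x_k)+\tfrac12\langle\chi,d\rangle+\Omega/8.$$

Their sum yields $\langle\chi,x_{k+1}-x_*\rangle\ge-\Omega/4$.

By (17), we can choose $c$ with $\theta/(2/\hat\tau-1+\theta)<c<\min\{1,2/\hat\sigma-1\}$. Then

$$\langle q_k,Kd\rangle\ge-c\|q_k\|^2-\tfrac1{4c}\|Kd\|^2,$$

$$\langle q_{k-1},q_k\rangle\ge\tfrac c2\big(\|q_{k-1}\|^2+\|q_k\|^2\big)-\tfrac{1+c}4\|Be\|^2,$$

where the second inequality drops the term $\frac{1-c}4\|q_{k-1}+q_k\|^2$. Define

$$W_k:=\tfrac1{2\tau}\|x_k-x_*\|^2+\tfrac1{2\sigma}\|v_{k-1}-v_*\|^2-\tfrac c2\|q_{k-1}\|^2.$$

This quadratic form is positive definite, because $2c\hat\sigma<(1+c)\hat\sigma<2$. Substituting the three estimates into (18), and using $\|Kd\|^2\le\theta L\|d\|^2$, we obtain

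$$W_k-W_{k+1}\ge\frac L4\Big(\frac2{\hat\tau}-1+\theta-\frac\theta c\Big)\|d\|^2+\frac\beta4\Big(\frac2{\hat\sigma}-1-c\Big)\|e\|^2.$$

Both coefficients are positive. Hence the iterates are bounded and their increments vanish, so any limit point is a fixed point. With that limit point as $(x_*,v_*)$, monotonicity gives $W_k\to0$.

For the converse, take $n=2$, $p=1$, $F=\frac12\|\cdot\|^2$, $\psi_1=\psi_2=0$, $D=(1,0)$ and $B=\sqrt\theta$. The second coordinate of $x_k$ is multiplied by $1-\hat\tau$ in each iteration, which settles the case $\hat\tau\ge2$. The first coordinate and $v_{k-1}$ follow a linear recursion with characteristic polynomial

$$(\mu-1+\hat\sigma)\big(\mu-1+\hat\tau(1-\theta)\big)+\hat\sigma\hat\tau\theta\mu.$$

Its value at $\mu=-1$ is $\hat\sigma\hat\tau[(2/\hat\sigma-1)(2/\hat\tau-1+\theta)-\theta]$. If this is nonpositive, there is a real eigenvalue $\mu\le-1$. Its eigenvector has a nonzero $x$-component because $\theta>0$, and starting from it prevents convergence. □

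For the GMC model with $B^TB=\gamma A^TA$, where $\lambda$ is absorbed into $B$, the step-size bound of the algorithm in [2] tends to zero as $\gamma\to1$. In contrast, (17) contains all $\hat\sigma\le1$, $\hat\tau<2$, even for $\gamma=1$. It does not contain the whole square $\hat\sigma,\hat\tau\in(0,2)$, which is suggested in [1, Sec. III-C] for a variant with a delayed subgradient.

## IV. On the Role of Averaging

The most direct implementation of the algorithm in [1] sets $x_{k+1}=\xi_{k+1}=\xi_{k,N}$ in Step 2. We call it the *unaveraged method*. It coincides with Algorithm 1 for $N=1$, but it can fail for every other finite $N$.

**Theorem 3.** For all integers $M\ge1$ and $N\ge2$, there is a model on $\mathbb R^4$ with the following properties.

(i) $F=\frac12\|A\cdot\|^2$, $\psi_1$ is a norm, and $\psi_2,\phi$ are positive definite quadratic forms.

(ii) $D^T\nabla^2\phi\,D=\gamma A^TA$ for some $\gamma<1$, and $0$ is the unique minimizer of $J$.

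(iii) With $\sigma=1/\|\nabla^2\phi\|$, $\tau=1/\|A\|^2$ and a suitable initialization with $\xi_0=x_0$, the unaveraged method satisfies $J(x_k)=J(x_0)>J_*$ for all $k$.

*Proof.* We construct a model on which one outer iteration rotates the initial state. Symbols introduced in this proof are local to it, and $\mathrm i$ is the imaginary unit.

Identify $\mathbb R^4$ with $\mathbb C^2$. Write $x=(a,\eta)$ and $(x|x'):=a\overline{a'}+\eta\overline{\eta'}$, whose real part is the Euclidean inner product. Let $Ax:=a$, so that $\tau=1$. For vectors $P,Q$ chosen below, let

$$\psi_1(x):=\max\{|(x|P)|,\ |(x|Q)|\}.$$

If $(x|P)$ is real and at least $|(x|Q)|$, then $P\in\partial\psi_1(x)$, and symmetrically for $Q$. If $u_0=(R,0)$, an inner step of Step 2 maps $(a,\eta)$ to $\mathrm{Prox}_{\psi_1}(R,\eta)$.

*1) The second loop.* For large $R>0$, set

$$\delta:=\frac1{4N^2},\qquad\omega:=\delta(1-\mathrm i),\qquad\zeta:=1-\frac1{1/2+\mathrm iR},$$

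$$\eta_0:=(N+\omega)(1/2+\mathrm iR),\qquad\eta_j:=\eta_0-\omega-j\quad(1\le j\le N).$$

Then $|\zeta|=1$ and $\eta_N=\zeta\eta_0$. For $t\in[0,1]$, define $P:=(P_1,1)$ and $Q:=(Q_1,1+\omega)$ by

$$P_1:=-\frac\delta2+\frac{\mathrm i}R\operatorname{Im}\eta_1,\qquad Q_1:=t+\frac{\mathrm i}R\operatorname{Im}\big(\eta_1(1+\bar\omega)\big).$$

The intended inner iterates are

$$X_1:=(R,\eta_0)-Q,\qquad X_j:=(R,\eta_{j-1})-P\quad(2\le j\le N).$$

The second coordinate of $X_j$ is $\eta_j$. So these are the actual iterates once $Q\in\partial\psi_1(X_1)$ and $P\in\partial\psi_1(X_j)$ for $j\ge2$. By the choice of the imaginary parts, the numbers

$$(X_1|Q)=R\bar Q_1-|Q_1|^2+\eta_1(1+\bar\omega),\qquad(X_j|P)=R\bar P_1-|P_1|^2+\eta_j\quad(j\ge2)$$

are real. As $R\to\infty$,

$$\eta_j=R\big(\delta+\mathrm i(N+\delta)\big)+O(1),$$

$$\eta_j(1+\bar\omega)=R\big(-(N-1)\delta+\mathrm i(N+\delta+N\delta+2\delta^2)\big)+O(1).$$

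The vectors $P$, $Q$ and $X_j-X_1$ are bounded. Hence, for all $1\le j\le N$ and uniformly in $t$,

$$(X_j|P)=R\delta/2+O(1),\qquad(X_j|Q)=R\big(t-(N-1)\delta\big)+O(1).$$

By the intermediate value theorem, there is $t=(N-\frac12)\delta+O(1/R)$ such that $(X_1|Q)=|(X_1|P)|$. Fix this $t$. Then $Q\in\partial\psi_1(X_1)$, and

$$Q_1-P_1\to\delta\big(N+\mathrm i(N+2\delta)\big).$$

All the numbers $(X_j|P)$ and $(X_j|Q)$ now equal $R\delta/2+O(1)$, so their moduli exceed their real parts by $O(1/R)$. In particular $\operatorname{Re}(X_1|Q-P)=o(1)$. For $j\ge2$, it follows that

$$\begin{aligned}(X_j|P)-|(X_j|Q)|&=\operatorname{Re}(X_1-X_j|Q-P)+o(1)\\&=(j-1)\delta-|Q_1-P_1|^2+o(1)\\&\ge\delta-3N^2\delta^2+o(1)=\delta/4+o(1).\end{aligned}$$

Thus $P\in\partial\psi_1(X_j)$ for large $R$. Moreover, $Q_1-(1+\omega)P_1\to\delta^2(\mathrm i-1)/2\ne0$. So $P,Q$ are linearly independent over $\mathbb C$, and $\psi_1$ is a norm.

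Put $a_0:=\bar\zeta(R-P_1)$ and $x_0=\xi_0:=(a_0,\eta_0)$. We have shown that $u_0=(R,0)$ implies $x_1=X_N=\zeta x_0$.

*2) The first loop.* Let $\mathbb R^p=\mathbb C\times\mathbb R$. For $\alpha>0$, $\sigma\in(0,1)$ and $\gamma\in(0,1]$, take

$$\psi_2:=\tfrac\alpha2\|\cdot\|^2,\qquad\phi(z,z'):=\tfrac12|z|^2+\tfrac1{2\sigma}z'^2,\qquad Dx:=(\sqrt\gamma\,a,0).$$

Then $\|\nabla^2\phi\|=1/\sigma$ and $D^T\nabla^2\phi\,D=\gamma A^TA$. We start the real coordinate of $v$ at zero, where it stays, and suppress it. Step 1 gives

$$v_0=\rho v_{-1}+(1-\rho)\frac{\sqrt\gamma\,a_0}{1+\alpha},\qquad\rho:=\Big(\frac{1-\sigma}{1+\sigma\alpha}\Big)^M.$$

Put $b:=\sqrt\gamma\,a_0-R/\sqrt\gamma$ and $v_{-1}:=\bar\zeta b$. If $v_0=b$, then $u_0=(R,0)$ and $v_0=\zeta v_{-1}$. For $b\ne0$, the equation $v_0=b$ is equivalent to

$$\frac{\sqrt\gamma\,a_0}b-1=\alpha+\frac{(1+\alpha)\rho}{1-\rho}\,(1-\bar\zeta). \tag{19}$$

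For each $\alpha>0$, the number $\rho$ ranges over $(0,1)$ as $\sigma$ does. Hence (19) is solvable whenever its left-hand side lies in the open cone generated by $1$ and $1-\bar\zeta$.

For $\gamma=1$, the left-hand side is $R/b$, and

$$b=-R(1-\bar\zeta)-\bar\zeta P_1\to\delta/2-\mathrm i(N+1+\delta).$$

Thus $\arg(R/b)$ tends to a limit in $(0,\pi/2)$, whereas $\arg(1-\bar\zeta)=\arg(1/2+\mathrm iR)\to\pi/2$. The cone condition therefore holds for large $R$. Fix such an $R$. Since the condition is open, it still holds for some $\gamma<1$. Choose $\alpha,\sigma$ accordingly.

*3) Conclusion.* One outer iteration maps $(x_0,v_{-1})$ to $\zeta(x_0,v_{-1})$. The iteration commutes with multiplication by unit complex numbers, and $J$ is invariant under it. Hence $x_k=\zeta^kx_0$ and $J(x_k)=J(x_0)$. Finally, $0\le h(x)\le\phi(Dx)\le F(x)$ gives $J\ge\psi_1$ and $J(0)=0$. So $0$ is the unique minimizer, and $J(x_0)>0$. □

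## V. Concluding Remarks

We have shown that, under Assumptions 1 and 2, the DC algorithm for convexity-preserving regularization converges to a global minimizer with inner loops of any fixed finite length, provided that they are warm-started and the second is averaged. Without averaging, the guarantee holds for $N=1$ and fails for every finite $N\ge2$ when $M$ is finite. For $M=N=1$ and quadratic smoothing, (17) is the exact step-size region. Our counterexample does not use the $l_1$-norm, so it leaves open whether the unaveraged method always converges for the GMC model itself.

## References

[1] Y. Zhang and I. Yamada, "A Unified Class of DC-type Convexity-Preserving Regularizers for Improved Sparse Regularization," in *Proc. EUSIPCO*, 2022.

[2] I. Selesnick, "Sparse Regularization via Convex Analysis," *IEEE Transactions on Signal Processing*, vol. 65, no. 17, pp. 4481–4494, 2017.

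[3] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," *Inverse Problems*, vol. 36, no. 3, p. 035012, 2020.

[4] A. H. Al-Shabili, Y. Feng, and I. Selesnick, "Sharpening Sparse Regularizers via Smoothing," *IEEE Open Journal of Signal Processing*, vol. 2, pp. 396–409, 2021.

[5] Y. Zhang and I. Yamada, "A Unified Framework for Solving a General Class of Nonconvexly Regularized Convex Models," arXiv:2306.14663, 2023.

[6] Y. Zhang and I. Yamada, "An Inexact Proximal Linearized DC Algorithm with Provably Terminating Inner Loop," arXiv:2305.06520, 2023.

[7] W. Yata, K. Kume, and I. Yamada, "Linearly involved Generalized Moreau Enhanced Model with Non-quadratic Smooth Convex Data Fidelity Functions," arXiv:2509.03258, 2025.

[8] G. Lan, "Gradient sliding for composite optimization," *Mathematical Programming*, vol. 159, pp. 201–235, 2016.

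[9] J. Chen and I. Loris, "On starting and stopping criteria for nested primal-dual iterations," arXiv:1806.07677, 2018.

[10] O. Faust, H. Fawzi, and J. Saunderson, "A Bregman Divergence View on the Difference-of-Convex Algorithm," in *Proc. AISTATS*, 2023.

[11] Y. Nesterov, *Lectures on Convex Optimization*. Cham: Springer, 2018.

[12] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach," *Annals of Operations Research*, vol. 46, pp. 157–178, 1993.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Berlin: Springer, 1998.

[14] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, pp. 206–214, 1981.
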